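# On Optimal Pruning for Bayesian Network Structure Learning with the BDeu Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian network structure learning relies on upper bounds that discard a parent set together with all its supersets. For the BDeu score, the best such bounds are due to Correia, Cussens and de Campos, who conjectured that they could be tightened. We determine the tightest bound obtainable from the counts that their bounds use. For a binary child, we compute it exactly in polynomial time and approximate it to any fixed relative accuracy in nearly linear time. For three or more states, we prove that computing it is NP-hard. For any number of states, we also give a linear-time bound that is never weaker than the existing ones. On some datasets of polynomial size with $n$ variables, this bound ends the search after $n-1$ evaluations, while the existing bounds leave $2^{n-2}$ parent sets to be scored.

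## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional distribution per node. Score-based structure learning selects the graph that maximises a function of the data. A standard choice for discrete data is the Bayesian Dirichlet equivalent uniform (BDeu) score [10], which is a sum of local scores, one for each variable and its parents.

Exact solvers usually work in two stages. They first list the parent sets worth considering for each variable, and then choose from these lists subject to acyclicity. With $n$ variables, the first stage faces $2^{n-1}$ sets per variable, so it needs upper bounds that rule out many sets at once.

For BDeu, the basic bound $\mathrm{ub}_f$ goes back to de Campos and Ji [8] and Cussens [7]. Correia, Cussens and de Campos [5] improved it by using the counts of the child under each instantiation of all the other variables. To our knowledge, their combined bound $\mathrm{ub}_{g,h}$ is still the tightest published. They conjectured that its maximum likelihood terms can be improved.

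We confirm this conjecture and find out exactly how far those counts can take us. For a child with $r$ states and a dataset with $N$ rows, we obtain three bounds.

| Bound | States | Guarantee | Cost |
|---|---|---|---|
| $\mathrm{ub}_*$ | any $r$ | least valid bound based on these counts | $O(N^{8/3})$ if $r=2$; NP-hard for each $r\ge3$ |
| $\mathrm{ub}_\varepsilon$ | $r=2$ | achieves a fraction $1-\varepsilon$ of the gain of $\mathrm{ub}_*$ over maximum likelihood | $O(\varepsilon^{-4}N\log^3N)$ |
| $\mathrm{ub}_c$ | any $r$ | never above $\mathrm{ub}_{g,h}$; can shrink the search exponentially | $O(N)$ |

Section 2 fixes notation and Section 3 recalls the existing bounds. Sections 4, 5 and 6 develop $\mathrm{ub}_*$, $\mathrm{ub}_\varepsilon$ and $\mathrm{ub}_c$, respectively. Section 7 proves the exponential separation and the hardness result, and Section 8 concludes.

## 2 Definitions and Notation

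We fix a child $i$ with $r\ge2$ states and write $V^{\setminus i}$ for the other variables. Logarithms are natural.

- For $S\subseteq V^{\setminus i}$, let $q(S)$ be the number of joint instantiations of $S$, observed or not. We put $\alpha=\alpha_{\rm ess}/q(S)$, where $\alpha_{\rm ess}>0$ is the equivalent sample size.
- A nonzero count vector $x\in\mathbb N^r$ has *size* $|x|=\sum_kx_k$, *direction* $\hat x=x/|x|$, and $\sigma(x)$ positive entries. It is *pure* if $\sigma(x)=1$ and *mixed* otherwise.
- Each observed instantiation of $V^{\setminus i}$ gives a vector of child counts, which we call an *atom*. Atoms are the full instantiation counts of [5].
- A *cell* $A$ of $S$ is the multiset of atoms compatible with one observed instantiation of $S$. For a multiset $B$ of vectors, $x_B$ is their sum. We write $N_A=|x_A|$.
- The *profile* of $S$ consists of $r$, $\alpha_{\rm ess}$, $q(S)$ and the list of cells of $S$.

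With $\Gamma_a(t)=\Gamma(t+a)/\Gamma(a)$ and $0\log0=0$, define
$$h_\beta(x)=\sum_{k=1}^r\log\Gamma_{\beta/r}(x_k)-\log\Gamma_\beta(|x|),\qquad \mathrm{ML}(x)=\sum_{k=1}^rx_k\log\hat x_k,$$
and $\mathrm{ML}(0)=0$. The local score is a sum over the cells of $S$:
$$\mathrm{LBDeu}(S)=\sum_Ah_\alpha(x_A).$$
Let $L(B)=\sum_{x\in B}\mathrm{ML}(x)$, and let $L$ be this sum over all atoms. Then $\mathrm{ML}(x_B)\le L(B)$, with equality if all members of $B$ have the same direction.

In running times, $r$ and $\alpha_{\rm ess}$ are constants, and an arithmetic operation or an evaluation of $\log\Gamma$ costs one step. The input is the profile, with the atoms of each cell sorted lexicographically by direction. One sort per child provides this order for every $S$.

## 3 Pruning with Full Instantiation Counts

A parent set is unnecessary if a proper subset scores at least as well [18]. Suppose that
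$$\mathrm{ub}(S)\ge\mathrm{LBDeu}(T)\quad\text{for all }T\supseteq S.\tag{1}$$
Then $S$ and all its supersets can be discarded whenever $\mathrm{LBDeu}(S')\ge\mathrm{ub}(S)$ for some $S'\subsetneq S$.

**Definition 1.** A *profile bound* is a function of the profile of $S$ that satisfies (1) for every dataset.

The existing bounds are of this kind. To state them, put
$$f(x)=-\sigma(x)\log r,\qquad g(x)=-\sum_k\log(1+x_k/\alpha),$$
where the sum runs over the positive entries of $x$ except one smallest entry. Let $\bar h(x)=h_\alpha(x)$ if $\alpha\le1$ and $\partial h_\alpha(x)/\partial\alpha\ge0$, and let $\bar h(x)=0$ otherwise. Finally, put
$$u(x)=\min\{\mathrm{ML}(x),\ f(x)+g(x),\ \bar h(x)\},$$
$$G_A=f(x_A)+\min_{x\in A}g(x),\qquad H_A=L(A)+\min_{x\in A}\big(u(x)-\mathrm{ML}(x)\big).$$

**Theorem 1** ([5, Theorems 1–3]). *The functions $\mathrm{ub}_f=\sum_Af(x_A)$, $\mathrm{ub}_g=\sum_AG_A$, $\mathrm{ub}_h=\sum_AH_A$ and $\mathrm{ub}_{g,h}=\min\{\mathrm{ub}_g,\mathrm{ub}_h\}$ are profile bounds.*

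We also use the inequalities behind this theorem [5, Lemmas 5–9]. For $0<\beta\le\alpha$ and nonzero count vectors with $x\le y$ entrywise,
$$h_\beta(x)\le u(x),\qquad g(y)\le g(x)\le0.\tag{2}$$
(For pure $x$, the derivative condition in $\bar h$ holds only if $|x|=1$, and then $h_\beta(x)$ is constant.)

Taking the minimum separately in each cell already improves on $\mathrm{ub}_{g,h}$. We therefore compare our bounds with the stronger baseline
$$\mathrm{ub}_0(S)=\sum_A\min\{G_A,H_A\}\le\mathrm{ub}_{g,h}(S).$$

## 4 Exploiting Partitions

Adding parents to $S$ splits its cells and weakens the prior. The two effects are linked: if the added variables have $s$ joint states, each cell splits into at most $s$ blocks and $\alpha$ becomes $\alpha/s$.

Call $\sum_{B\in\Pi}h_\beta(x_B)$ the *value* of a partition $\Pi$. Let $F_A(s,\beta)$ be the largest value of a partition of $A$ into at most $s$ blocks, where $s=\infty$ is allowed, and let $F(s,\beta)=\sum_AF_A(s,\beta)$.

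**Theorem 2** ($\mathrm{ub}_*$). *The function*
$$\mathrm{ub}_*(S)=\sup_{s\in\{1,2,\dots\}}F(s,\alpha/s)$$
*is a profile bound. Every profile bound $\mathrm{ub}$ satisfies $\mathrm{ub}(S)\ge\mathrm{ub}_*(S)$, for every dataset and every $S$.*

*Proof.* Let $T\supseteq S$ and $s=q(T)/q(S)$. The cells of $T$ partition each cell of $S$ into at most $s$ blocks, so $\mathrm{LBDeu}(T)\le F(s,\alpha/s)$. This proves validity.

Now let $\mathrm{ub}$ be a profile bound. Taking $T=S$ gives $\mathrm{ub}(S)\ge F(1,\alpha)$. For $s\ge2$, choose partitions attaining $F(s,\alpha/s)$ and number the blocks within each cell. Add to the dataset a variable $Z$ with $s$ states that records the block of each row's atom. Since $Z$ is a function of $V^{\setminus i}$, the profile of $S$ is unchanged. In the enlarged dataset, $\mathrm{LBDeu}(S\cup\{Z\})=F(s,\alpha/s)$, so (1) gives $\mathrm{ub}(S)\ge F(s,\alpha/s)$. ∎

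Bounding a score by its best conceivable refinement is the principle behind tight optimistic estimates in subgroup discovery [9]; see also [14] for dependency measures. The difficulty lies in evaluating the bound, which ranges over infinitely many $s$ and exponentially many partitions. We first record how a single block behaves.

**Lemma 1.** *For every nonzero count vector $x$ and every $\beta>0$,*
$$\sigma(x)-1-\beta(1+\log|x|)\le\frac{\partial h_\beta(x)}{\partial\log\beta}\le\sigma(x)-1.$$

*Proof.* As in [5], the identity $\Gamma_a(t)=\prod_{\ell=0}^{t-1}(\ell+a)$ shows that the derivative is
$$\sigma(x)-1+\sum_k\sum_{\ell=1}^{x_k-1}\frac{\beta}{r\ell+\beta}-\sum_{j=1}^{|x|-1}\frac{\beta}{j+\beta}.$$
For the lower bound, drop the double sum and compare the last sum with the harmonic series. For the upper bound, note that each number $r\ell$ occurs at most $r$ times in the double sum, so the $j$-th smallest is at least $j$. The double sum has at most $|x|-1$ terms, so it is dominated term by term by the last sum. ∎

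**Lemma 2.** *Let $x$ be a nonzero count vector.*

*(a) If $p$ has any Dirichlet distribution, then $\log\mathbb E\prod_kp_k^{x_k}\le\mathrm{ML}(x)-\frac45\mathrm{Var}(p_1)$. In particular, for $\beta\le\alpha_{\rm ess}$,*
$$h_\beta(x)\le\mathrm{ML}(x)-\rho,\qquad\text{where }\rho=\frac{4(r-1)}{5r^2(\alpha_{\rm ess}+1)}\le\frac15.$$

*(b) For $\beta\le1$, we have $h_\beta(x)=\mathrm{ML}(x)+(\sigma(x)-1)\log\beta+O(\log(2|x|))$, with a constant depending only on $r$.*

*Proof.* (a) Pinsker's inequality gives $\mathrm{KL}(\hat x\|p)\ge2(\hat x_1-p_1)^2$. Also, $e^{-2t}\le1-\frac45t$ on $[0,1]$. Hence
$$e^{-\mathrm{ML}(x)}\,\mathbb E\prod_kp_k^{x_k}=\mathbb E\,e^{-|x|\,\mathrm{KL}(\hat x\|p)}\le1-\tfrac45\mathrm{Var}(p_1).$$
When all parameters equal $\beta/r$, we have $\mathbb E\prod_kp_k^{x_k}=e^{h_\beta(x)}$ and $\mathrm{Var}(p_1)=(r-1)/(r^2(\beta+1))$.

(b) For $0<a\le1$ and an integer $t\ge1$, we have $a\,(t-1)!\le\Gamma_a(t)\le a\,t!$. Apply this to each factor, and use the standard estimate [6, Theorem 11.1.3]
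$$e^{\mathrm{ML}(x)}\le\frac{\prod_kx_k!}{|x|!}\le(|x|+1)^re^{\mathrm{ML}(x)}.\qquad∎$$

## 5 Exploiting Convexity

The bound $\mathrm{ub}_h$ uses concavity of the score in the prior strength. Here we use convexity in the counts.

Up to and including Corollary 1, values of partitions refer to $h(x)=\log\mathbb E\prod_kp_k^{x_k}$ for an arbitrary Dirichlet distribution, because Section 6 needs asymmetric priors. As the cumulant generating function of $\log p$, the function $h$ is smooth and convex on the non-negative orthant, and $h(0)=0$.

**Lemma 3.** *Let $B_1,\dots,B_t$ partition a list of count vectors. Put $\theta_b=\nabla h(x_{B_b})$ and $\kappa_b=\theta_b\cdot x_{B_b}-h(x_{B_b})$. Then $\kappa_b\ge0$ and $\sum_ke^{\theta_{b,k}}\le1$. Moreover, every labelling $x\mapsto b(x)\in\{1,\dots,t\}$ of the list defines a partition of value at least*
$$\sum_x\theta_{b(x)}\cdot x-\sum_{b=1}^t\kappa_b,\tag{3}$$
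*with equality for the original labelling.*

*Proof.* Convexity gives $h(y)\ge\theta_b\cdot y-\kappa_b$, with equality at $y=x_{B_b}$. Taking $y=0$ shows that $\kappa_b\ge0$. Taking for $y$ the sum of the vectors labelled $b$, which may be zero, and summing over $b$ gives (3). Finally, $\theta_{b,k}$ is the posterior mean of $\log p_k$ given the counts $x_{B_b}$, so Jensen's inequality gives $\sum_ke^{\theta_{b,k}}\le1$. ∎

**Corollary 1.** *Among the partitions of a list of nonzero count vectors into at most $s$ blocks, some optimal one keeps vectors of equal direction together. With two states, its blocks can also be taken to be runs of consecutive vectors in the order of $\hat x_1$.*

*Proof.* Start from an optimal partition, and relabel each $x$ by the least $b$ that maximises $\theta_b\cdot\hat x$. By Lemma 3, the new partition is also optimal. The label depends only on $\hat x$. The directions that receive a given label form an intersection of open and closed half-spaces, which is an interval when there are two states. ∎

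We may therefore *merge* the atoms of equal direction in a cell, replacing them by their sum. This changes neither $F_A$ nor $L(A)$.

For two states and sorted vectors $y^1,\dots,y^m$, the optimal value is $D(s,m)$, where
$$D(t,b)=\max_{0\le a\le b}\big\{D(t-1,a)+h(y^{a+1}+\dots+y^b)\big\},\tag{4}$$
with $D(0,0)=0$ and $D(0,b)=-\infty$ for $b>0$. This takes time $O(sm^2)$. If $s\ge m$, we can drop the index $t$ and require $a<b$, which takes time $O(m^2)$.

Corollary 1 and recursion (4) are instances of a classical theory of convex partitioning [1, 3]. Kurkoski and Yagi [11] use this approach for channel quantisation, and Leonelli [12] uses it to group parent configurations under BIC. In our problem the prior also changes with $s$, and the next lemma controls that dependence. Let $C$ be the number of cells and put
$$K=\Big\lceil(r+1)\,\alpha\sum_A(1+\log N_A)\Big\rceil\le1+(r+1)\,\alpha_{\rm ess}\big(1+\log(N/C)\big).\tag{5}$$
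The inequality follows from $C\le q(S)$ and the concavity of the logarithm.

**Lemma 4.** *If some atom is mixed, then $F(\infty,\beta)$ is non-decreasing for $0<\beta\le\alpha/K$. If all atoms are pure, then $\mathrm{ub}_*(S)=\mathrm{ub}_f(S)$.*

*Proof.* Let $\beta<\beta'\le\alpha/K$, and take partitions that are optimal at $\beta$ and keep equal directions together. Each cell then has at most $r$ pure blocks.

Apply Lemma 1 on $[\beta,\beta']$. The derivatives of the pure blocks sum to at least $-r/(r+1)$. Each mixed block has derivative at least $1-1/(r+1)$, and there is at least one mixed block. So these partitions are worth at least as much at $\beta'$ as at $\beta$.

If all atoms are pure, partition each cell by the state of the child. This is allowed for $s\ge r$, and the value of each block tends to $-\log r$ as $s\to\infty$. Hence $\mathrm{ub}_*\ge\mathrm{ub}_f$. Theorem 2 gives the reverse inequality. ∎

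For the rest of this section, $r=2$. To speed up (4), we merge nearby directions as well, in the spirit of channel degradation for polar codes [16].

Fix $\delta\in(0,1]$ and a cell $A$, and put $w=\delta N_A^{-1/3}$. Cut the sorted list of merged atoms into runs, called *groups*. Each group is either a single merged atom, or a run of mixed ones that has total size at most $N_A^{2/3}$ and whose log-odds $\log(x_1/x_2)$ lie in an interval of length $w$.

One scan produces such a grouping with
$$O\big(\delta^{-1}N_A^{1/3}\log(2N_A)\big)\tag{6}$$
groups. To see this, leave the pure merged atoms alone, cut $[-\log N_A,\log N_A]$ into intervals of length $w$, and fill groups greedily within each interval. Two consecutive groups in the same interval have total size above $N_A^{2/3}$.

**Lemma 5.** *Let $\beta\le\alpha_{\rm ess}$ and $\Delta_A=L(A)-F_A(s,\beta)$. Some partition of $A$ into unions of groups has at most $\min\{s,\Delta_A/\rho\}$ blocks and value at least $F_A(s,\beta)-14\delta\Delta_A/\rho$.*

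*Proof.* Take an optimal partition into $t\le s$ runs of merged atoms, with $\theta_b$ and $\kappa_b$ as in Lemma 3. Lemma 2(a) gives $t\le\Delta_A/\rho$.

A *piece* is the count vector $y$ of a non-empty intersection of a group and a block. Write $\theta_y$ for the gradient of that block, and put $d(y)=\mathrm{ML}(y)-\theta_y\cdot y$. We have $d(y)\ge0$ because $\sum_ke^{\theta_{y,k}}\le1$. Also,
$$\sum_yd(y)\le L(A)-\sum_b\theta_b\cdot x_{B_b}=\Delta_A-\sum_b\kappa_b\le\Delta_A.$$

Call a group *split* if it meets several blocks. The pieces of split groups are mixed. There are at most $2t$ of them, because blocks and groups are both runs.

Give all atoms of a split group the label of one of its pieces, chosen with probability proportional to size. If $\bar p$ is the direction of the whole group, the expected decrease in (3) is
$$\sum_y\theta_y\cdot(y-|y|\bar p)=\sum_y(\theta_y-\log\bar p)\cdot(y-|y|\bar p).\tag{7}$$
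Here $y$ runs over the pieces of the group, and the equality holds because the vectors $y-|y|\bar p$ sum to zero.

Fix one such piece. Put $\tau_k=\theta_{y,k}-\log\hat y_k$ and $\varphi(\tau)=e^\tau-1-\tau$. Since $\sum_ky_k(e^{\tau_k}-1)\le0$,
$$\sum_ky_k\varphi(\tau_k)\le-\sum_ky_k\tau_k=d(y).$$
Taylor's theorem for $\tau\ge-1$, and convexity for $\tau<-1$, give $3\varphi(\tau)\ge\min\{\tau^2,|\tau|\}$. If $\sqrt{y_k}\,|\tau_k|>1$, then this quantity is at most $y_k\min\{\tau_k^2,|\tau_k|\}$, because $y_k\ge1$. In all cases, therefore,
$$\sqrt{y_k}\,|\tau_k|\le1+3y_k\varphi(\tau_k).$$

The log-odds of $\hat y$ and $\bar p$ differ by at most $w\le1$. It follows that $|\log\hat y_k-\log\bar p_k|\le w$ and $\big|y_k-|y|\bar p_k\big|\le2wy_k$. Since $w\sqrt{|y|}\le\delta$, the term of $y$ in (7) is at most
$$\sum_k2wy_k(|\tau_k|+w)\le2\delta\big(2+3d(y)\big)+2\delta^2\le6\delta\big(1+d(y)\big).$$
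The total expected decrease is thus at most $12\delta t+6\delta\Delta_A\le14\delta\Delta_A/\rho$. Some outcome loses no more than this, and Lemma 3 completes the proof. ∎

**Theorem 3** ($\mathrm{ub}_\varepsilon$). *For a binary child, $\mathrm{ub}_*(S)$ can be computed exactly in time $O(N^{8/3})$. For every $\varepsilon\in(0,1]$, one can compute in time $O(\varepsilon^{-4}N\log^3N)$ a bound satisfying*
$$\mathrm{ub}_*(S)\le\mathrm{ub}_\varepsilon(S)\le\mathrm{ub}_*(S)+\varepsilon\big(L-\mathrm{ub}_*(S)\big).$$

*Proof.* By Lemma 4, we may assume that some atom is mixed.

*Exact computation.* A cell has $O(N_A^{2/3})$ distinct directions. Indeed, there are $O(N_A^{2/3})$ count vectors of size at most $N_A^{1/3}$, and at most $N_A^{2/3}$ atoms are larger.

Let $K'=O(N^{2/3})$ be the maximum of $K$ and the numbers of directions in the cells. For $s\ge K'$, Corollary 1 and Lemma 4 give
$$F(s,\alpha/s)=F(\infty,\alpha/s)\le F(\infty,\alpha/K')=F(K',\alpha/K').$$
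So the supremum is attained at some $s\le K'$. Running (4) for all these $s$ takes time $O(K'\sum_AN_A^2)=O(N^{8/3})$.

*Approximation.* Put $\delta=\rho\varepsilon/15$ and $\Delta=L-\mathrm{ub}_*(S)$. Form the grid $s_1=1$, $s_{j+1}=\lfloor(1+\delta)(s_j+1)\rfloor$, stopping at the first value that is at least $K'$. For each grid value $s$, apply (4) to the group sums of every cell, with at most $s$ blocks and $\beta=\alpha/s$. Let $U$ be the largest total obtained. Clearly $U\le\mathrm{ub}_*(S)$.

Let $s\le K'$ attain $\mathrm{ub}_*(S)$. The first grid value $s'\ge s$ satisfies $s'\le(1+\delta)s$. Applying Lemma 5 in every cell at $\beta=\alpha/s$ loses at most $14\delta\Delta/\rho$ and leaves at most $\Delta/\rho$ blocks in total. By Lemma 1, lowering $\beta$ to $\alpha/s'$ costs at most $\log(1+\delta)\le\delta$ per block. Hence
$$\Delta\le L-U\le(1+\varepsilon)\Delta,$$
and $\mathrm{ub}_\varepsilon(S)=L-(L-U)/(1+\varepsilon)$ has the stated accuracy.

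The grid grows by a factor of at least $1+\delta$ at each step. For a cell with $m$ groups, the grid values below $m$ therefore cost $O(m^3/\delta)$ in total. Each of the other $O(\delta^{-1}\log N)$ values costs $O(m^2)$. Substituting (6) and summing over the cells gives the running time. ∎

Note that $\mathrm{ub}_\varepsilon$ is a valid upper bound for every $\varepsilon$, so a search that uses it remains exact.

## 6 Exploiting the Dirichlet Factorisation

We now allow any $r$ and ask for linear time, which is the cost of the existing bounds. A Dirichlet distribution factorises into independent Beta distributions [4], and each factor can be handled by (4).

For $k=1,\dots,r-1$, put $x^{(k)}=(x_k,\ x_{k+1}+\dots+x_r)$. Let $h^{(k)}_\beta$ be the function $h$ of Section 5 for the two parameters $\beta/r$ and $(r-k)\beta/r$. Telescoping gives
$$h_\beta(x)=\sum_{k<r}h^{(k)}_\beta(x^{(k)}),\qquad\mathrm{ML}(x)=\sum_{k<r}\mathrm{ML}(x^{(k)}).\tag{8}$$
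Since $\prod_kp_k^{y_k}\le e^{\mathrm{ML}(y)}$, every Dirichlet prior also satisfies
$$h(x+y)\le h(x)+\mathrm{ML}(y).\tag{9}$$

Inequality (9) underlies $H_A$, which improves on maximum likelihood for just one atom per cell. We treat up to about $N_A^{1/3}$ directions jointly, including all atoms in each of them.

Let $x^\star$ attain the minimum in $H_A$, and merge the atoms of equal direction. Let $A'$ consist of the merged atom $\tilde x$ that contains $x^\star$, together with the $\lceil N_A^{1/3}\rceil$ largest of the others (all of them, if there are fewer). Define
$$c_A(\beta)=L(A\setminus A')+\sum_{k<r}\ \max_{\Pi}\sum_{B\in\Pi}h^{(k)}_\beta\big(x_B^{(k)}\big),\tag{10}$$
where each maximum is over all partitions of $A'$.

**Lemma 6.** *For $0<\beta\le\alpha$, we have $F_A(\infty,\beta)\le c_A(\beta)\le H_A$ and $F_A(\infty,\beta)\le G_A$.*

*Proof.* Take an optimal partition of the merged atoms. Remove those outside $A'$ by (9), and expand the remaining terms by (8). Maximising separately for each $k$ can only increase the sum. This proves the first inequality.

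For the second, apply (9) inside each maximum to every member of $A'$ other than $\tilde x$. Summing over $k$ by (8) gives
$$c_A(\beta)\le L(A)-\mathrm{ML}(\tilde x)+h_\beta(\tilde x).$$
The vectors $\tilde x$ and $x^\star$ have the same direction, so (9) and (2) give
$$h_\beta(\tilde x)-\mathrm{ML}(\tilde x)\le h_\beta(x^\star)-\mathrm{ML}(x^\star)\le u(x^\star)-\mathrm{ML}(x^\star).$$

For the last inequality, apply $h_\beta\le f+g$ to each block of a partition of $A$. The $f$ terms sum to at most $f(x_A)$. By (2), all $g$ terms are non-positive, and one of them is at most $\min_{x\in A}g(x)$. ∎

**Theorem 4** ($\mathrm{ub}_c$). *Put $\mathrm{ub}_c(S)=\mathrm{ub}_f(S)$ if all atoms are pure. Otherwise put*
$$\mathrm{ub}_c(S)=\max_{s\in\{1,\dots,K\}}\ \sum_A\min\{G_A,\ c_A(\alpha/s)\}.$$
*For every $r\ge2$ and $\alpha_{\rm ess}>0$, this bound can be computed in time $O(N)$, and*
$$\max_{T\supseteq S}\mathrm{LBDeu}(T)\le\mathrm{ub}_*(S)\le\mathrm{ub}_c(S)\le\mathrm{ub}_0(S)\le\mathrm{ub}_{g,h}(S).$$

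*Proof.* Lemma 6 gives $\mathrm{ub}_*\le\mathrm{ub}_0$. Together with Lemma 4, this settles the pure case. Otherwise Lemma 4 gives $\mathrm{ub}_*(S)\le\max_{s\le K}F(\infty,\alpha/s)$, and the inequalities follow from Lemma 6.

Merging the atoms, selecting $A'$ and computing $G_A$ take time $O(N_A)$. After deleting zero vectors and sorting, recursion (4) finds each maximum in (10) in time $O(|A'|^2)=O(N_A^{2/3})$. By concavity and (5),
$$K\sum_AN_A^{2/3}\le KN(C/N)^{1/3}=O(N),$$
because $(1+\log z)z^{-1/3}$ is bounded for $z\ge1$. ∎

For a binary child, $\min\{\mathrm{ub}_c,\mathrm{ub}_\varepsilon\}$ has the accuracy of Theorem 3 and is never weaker than $\mathrm{ub}_{g,h}$.

## 7 Comparing the Bounds

The bounds already differ on four rows. Take $r=2$, $\alpha=1$ and one cell with atoms $(1,0)$, $(1,1)$ and $(0,1)$. The one-block partition, and every partition into two or three runs, have the respective values
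$$\log\frac{\beta(\beta+2)}{16(\beta+1)(\beta+3)}\qquad\text{and}\qquad\log\frac{\beta}{16(\beta+1)}.$$
Both increase with $\beta$. In $\mathrm{ub}_*$, the second is available only for $\beta\le1/2$. This gives the following values.

| $\mathrm{ub}_f$ | $\mathrm{ub}_{g,h}$ | $\mathrm{ub}_c$ | $\mathrm{ub}_*$ | $\mathrm{LBDeu}(S)$ |
|---|---|---|---|---|
| $\log\frac14$ | $\log\frac18$ | $\log\frac1{32}$ | $\log\frac3{128}$ | $\log\frac3{128}$ |

On larger datasets, the difference can change the size of the search exponentially.

**Theorem 5.** *Fix $r\ge2$ and $\alpha_{\rm ess}=1$. For every sufficiently large $n$, there is a dataset with $n$ variables and $O(n^6)$ rows with the following properties for one child. The bound $\mathrm{ub}_c$ prunes all $n-1$ singleton parent sets, and hence all non-empty sets. Neither $\mathrm{ub}_0$ nor $\mathrm{ub}_{g,h}$ prunes any subset of a certain set of $n-2$ variables.*

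*Proof.* Let $m=n^2$. The *core* consists of the atoms
$$(m+1)\,(t,\ m+1-t,\ 0,\dots,0),\qquad t=1,\dots,m.$$
It has $M=m(m+1)^2$ rows, half in each of the first two states. Add $P$ further atoms $(1,0,\dots,0)$, with $P$ chosen below.

One candidate parent $Z$ has a separate state for each atom. Each of the others, $X_1,\dots,X_{n-2}$, has one state for the whole core and one for each further atom. Put $L_0=L-P\log r$.

*The new bound.* Let $B$ be a non-empty set of core atoms, and let $\bar t$ be the mean of their indices. Pinsker's inequality gives
$$L(B)-\mathrm{ML}(x_B)=\sum_{x\in B}|x|\,\mathrm{KL}(\hat x\|\hat x_B)\ge2\sum_{t\in B}(t-\bar t)^2\ge|B|-1.$$
The priors behind $h_\beta$ and $h^{(1)}_\beta$ give $p_1$ the same variance. By Lemma 2(a), both $h_\beta(x_B)$ and $h_\beta^{(1)}(x_B^{(1)})$ are therefore at most $L(B)-\rho|B|$ for $\beta\le1$.

For $S=\{X_j\}$, the core is one cell $A$, and $A'=A$ because $m\le M^{1/3}$. The terms with $k>1$ in (10) are non-positive, so $c_A(\beta)\le L-\rho m$. For $S=\{Z\}$, each core atom is its own cell, and these cells again contribute at most $L-\rho m$. Each further atom contributes at most $-\log r$. Thus every singleton $S$ satisfies
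$$\mathrm{ub}_c(S)\le L_0-\rho m.\tag{11}$$

*The choice of $P$.* Write $Y(P)=\mathrm{LBDeu}(\emptyset)-L_0$. The estimate above gives $Y(0)\le-\rho m$, and Lemma 2(b) gives $Y(0)\ge-O(M)$. Moreover,
$$Y(P+1)-Y(P)=\log\frac{r(M/2+P)+1}{M+P+1}.$$
This increment lies in $[0,\log r]$, and it is at least $\log(4/3)$ once $P\ge M$. Choose the least $P$ with $Y(P)>-\rho m$. Then $1\le P=O(M)$ and
$$L_0-\rho m<\mathrm{LBDeu}(\emptyset)\le L_0-\rho m+\log r.\tag{12}$$
By (11), every singleton is pruned, and the empty set has the highest score.

*The old bounds.* Let $\emptyset\ne S\subseteq\{X_1,\dots,X_{n-2}\}$. Then $\log(1/\alpha)=O(n\log n)$. Each one-row cell has $G_A=H_A=-\log r$. In the core cell, (2) and Lemma 2(b) give
$$u(x)\ge h_\alpha(x)\ge\mathrm{ML}(x)-O(n\log n),$$
so $H_A\ge L-O(n\log n)$. Since $L\le0$, we also have
$$G_A\ge-2\log r-\log(1+M/\alpha)\ge L-O(n\log n).$$
Hence $\mathrm{ub}_0(S)\ge L_0-O(n\log n)$. By (12) and $m=n^2$, this exceeds the score of every parent set once $n$ is large. So $S$ is not pruned. ∎

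We now show that the exact algorithm of Theorem 3 cannot be extended beyond two states unless P = NP. With three states, directions lie in a plane, and the partition problem resembles planar $k$-means, which is NP-hard [13].

Our reduction passes through clique partitions of penny graphs, whose hardness is due to Cerioli, Faria, Ferreira and Protti [2]. We need explicit coordinates and a gap between distances, so we include a construction.

**Lemma 7.** *From a connected cubic planar graph $\mathcal G$, one can construct in polynomial time an integer $t_0$ and points $z_1,\dots,z_m\in\mathbb R^2$, to any inverse-polynomial precision, such that:*

1. *every squared distance between two of the points is $1$ or at least $3/2$;*
2. *the graph of unit distances is connected, and the least number of cliques that partition it is $\chi=\mathrm{vc}(\mathcal G)+t_0$, where $\mathrm{vc}$ is the vertex cover number.*

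*Proof.* A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [17]. Scale such a drawing of $\mathcal G$ by $20$. Call the images of its grid points *nodes* and the images of its unit segments *links*.

At a node that is a vertex of $\mathcal G$, the three links point left, right and up after a rotation. Relative to that node, place the unit triangle $(\pm\frac12,0)$, $(0,\frac{\sqrt3}2)$, which has one corner on each link. At every other node, place one point.

Each link now carries two points at a distance between $18$ and $20$. Join them by a chain of unit steps: one step along the link, then a regular zigzag of $18$ steps that returns to the link after every second step, and then one or two steps along the link. Every step advances at least $5/6$, and the chain stays within $0.56$ of the link. Use the choice of one or two final steps to give each edge $e$ of $\mathcal G$ an even total number $2t_e$ of steps.

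Non-consecutive points of one chain are at least $5/3$ apart. Chains on links with no common node are more than $18$ apart. Now take two links with a common node. The two points of each chain nearest that node lie on the link, and the distances between distinct such points are either the intended unit distances or at least $\sqrt2$. Every later point has advanced at least $11/6$ from the node, so it is at least $11/6-0.56>\sqrt{3/2}$ from the other chain. This proves property 1.

The unit-distance graph is therefore the line graph of the graph $\mathcal G'$ obtained by subdividing each edge $e$ with $2t_e$ vertices. As $\mathcal G'$ has no triangles, a clique is a set of edges with a common endpoint. Hence $\chi=\mathrm{vc}(\mathcal G')$. Subdividing an edge twice raises the vertex cover number by one, so property 2 holds with $t_0=\sum_et_e$. ∎

**Theorem 6.** *Fix $r\ge3$, $\alpha_{\rm ess}=1$ and $\gamma\in(0,1)$. Given a dataset and a parent set $S$, it is NP-hard to compute $\mathrm{ub}_*(S)$, even within an additive error of $N^{1-\gamma}$.*

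*Proof.* Minimum vertex cover is NP-hard on 2-connected cubic planar graphs [15]. Take the points of Lemma 7, translated so that $z_1=0$. Then $\|z_j\|\le m$ for all $j$. We may assume that $m$ is large.

*A geometric objective.* For a non-empty set $B$ of indices, put
$$R(B)=\sum_{j\in B}\|z_j\|^2-\frac1{|B|}\Big\|\sum_{j\in B}z_j\Big\|^2=\frac1{|B|}\sum_{\{j,j'\}\subseteq B}\|z_j-z_{j'}\|^2.$$
This equals $(|B|-1)/2$ if $B$ is a clique. Otherwise it is larger by at least $1/(2m)$.

Let $\eta=1/(2m^2)$, $\lambda=\frac12+\eta$ and $J(\Pi)=\sum_{B\in\Pi}(\lambda+R(B))$. A partition into cliques has $J=m/2+\eta|\Pi|$, and any other partition has $J>m/2+\eta m$. Thus
$$\min_\Pi J(\Pi)=m/2+\eta\chi.$$

*The dataset.* Identify $\mathbb R^2$ isometrically with the plane of zero-sum vectors in $\mathbb R^3$. Let $W=m^4$ and $Q=m^8$, and let $v_j$ be a zero-sum integer vector within $O(1)$ of $Qz_j$. Use the atoms
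$$W\big(Q^2(1,1,1)+v_j\big),\qquad j=1,\dots,m,$$
padded with zeros if $r>3$. One variable outside $S$ distinguishes them. The set $S$ consists of $d=\lceil W\lambda/(4\log2)\rceil$ binary variables that are constant on these rows. So there is one cell, with $3m^{21}$ rows, and $2\log\alpha=-W\lambda/2+O(1)$.

*The value of a partition.* For zero-sum $v$ with $\|v\|\le a/2$, Taylor's theorem gives
$$\mathrm{ML}\big(a(1,1,1)+v\big)=-3a\log3+\frac{\|v\|^2}{2a}+O\big(\|v\|^3/a^2\big).$$
Apply this to the atoms and to their block sums, using $\mathrm{ML}(Wx)=W\,\mathrm{ML}(x)$. We obtain
$$L(B)-\mathrm{ML}(x_B)=\tfrac W2R(B)+O\big(W|B|m^3/Q\big).$$
The error term also covers the rounding of the $v_j$.

Every block has three positive counts. By Lemma 2(b), the value of $\Pi$ at $\beta=\alpha/s$ is therefore
$$L-\tfrac W2J(\Pi)-2|\Pi|\log s+O(m\log m),$$
uniformly in $\Pi$ and $s$. Dropping the term in $\log s$ gives an upper bound on $\mathrm{ub}_*(S)$. Taking $s=m$, which allows every partition, gives a matching lower bound. Hence
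$$\mathrm{ub}_*(S)=L-\frac{m^5}4-\frac{m^2}4\,\chi+O(m\log m).$$
We can compute $L$ to within $1$ in polynomial time. So an estimate of $\mathrm{ub}_*(S)$ with error at most $3$ determines $\chi$, and with it $\mathrm{vc}(\mathcal G)$.

*Amplification.* Make $C=m^{\lceil21/\gamma\rceil}\le2^d$ copies of the cell, under distinct instantiations of $S$. This multiplies $\mathrm{ub}_*(S)$ by $C$. The dataset now has $N=3Cm^{21}$ rows, so $N^{1-\gamma}\le3C$. An estimate within $N^{1-\gamma}$ therefore still determines $\chi$. ∎

## 8 Conclusions

We have identified the least upper bound on BDeu scores that can be derived from the profile of a parent set. Unless P = NP, it is computable in polynomial time exactly when the child is binary. For every child, $\mathrm{ub}_c$ dominates the previous best bound at the same asymptotic cost, and it can reduce the search exponentially.

These results have two limits. First, the exponential gain is proved on constructed data, and we have not measured the gain on benchmarks. Second, optimality is relative to the profile. In particular, Lemma 4 shows that no profile bound improves on $\mathrm{ub}_f$ when the other variables determine the child throughout the sample. Progress in that case must use further information, such as which partitions the remaining variables can actually produce. We also leave open whether the approximation scheme of Theorem 3 extends to every fixed number of states.
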